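# A Square-Root Law for Partially-Observable Sequential Change-Point Detection in Autocorrelated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one of $q$ latent variables shifts and only $m$ sensors can be read at a time. For temporally independent data, finding the shift takes time of order $q/m$. We ask how much autocorrelation can shorten this search, and show that the best possible gain is quadratic. Over all state space models whose transition matrix has norm at most $a$, the optimal delay at in-control run length $\gamma$ has exact order $\sqrt{q/m}+(1-a)_+\,q/m+\log\gamma$. The lower bound covers every output matrix and every adaptive sampling policy, and an adaptive pooling algorithm attains it. For fixed schedules we find the sharp constant: the best delay for a shift of size $\delta$ is asymptotically $(\pi/\delta)\sqrt{q\log\gamma/(2m)}$. Finally, for diffusion on a $d$-dimensional lattice with point sensors, the optimal delay is $(q/m)^{\beta_d}$ up to logarithms, where $\beta_d=2/3,\ 1/2,\ 3/4$ for $d=1,2,3$ and $\beta_d=1$ for $d\ge4$. Planar diffusion therefore reaches the limit that holds for all linear systems.

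## I. Introduction

Many monitoring systems contain far more variables than can be read at once, because power, bandwidth or instruments are scarce. If a fault affects one unknown variable, the monitor must search for it before it can confirm it. With $q$ candidate variables, $m$ readings per step and temporally independent data, the search takes order $q/m$ steps. Neither adaptive sampling nor mixing the variables in each sensor removes this cost [11].

Real streams are autocorrelated. Xu, Xian, Zhang and Liu [1] describe them by a state space model (SSM) in which the shift enters the state equation. They point out that evidence of a change then builds up over time and can pass between variables, and they design a Kalman filter based scheme to use it. This suggests a question that, to our knowledge, has not been asked: *how much can these two effects shorten the search?*

It is not obvious that there is any limit. An unstable system amplifies a shift exponentially, and a well-connected system spreads it to every sensor in a few steps. However, the dynamics act on the process noise in the same way as on the shift, and this imposes a budget.

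We make four contributions.

(i) We bound the total information in one Kalman innovation, uniformly over systems and schedules.

(ii) We determine the exact order of the best achievable delay at every level of memory. The search time can fall from $q/m$ to $\sqrt{q/m}$, and no further.

(iii) We find the sharp constant for fixed schedules, and hence the value of adaptivity.

(iv) We determine the delay exponent of diffusion networks in every dimension.

Section II discusses earlier work and Section III states the model. Section IV presents the detection schemes and the general theorems. Section V treats diffusion, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Change point detection with sampling control

Adaptive sampling for process monitoring was developed in [2]. Asymptotically optimal schemes are known for independent streams [3], for controlled sensing [4], [5], and for dependence across channels [6]; see the survey [7]. In these works, observations are independent over time given the actions, and optimality concerns a fixed dimension as false alarms become rare. The search time is then a lower-order term. Here it is the main term.

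### B. Monitoring of autocorrelated data

Likelihood ratio tests on Kalman innovations go back to Willsky and Jones [8]. Lai [9] gave information bounds for dependent data, and we use his device of choosing a change time at which false alarms are unlikely. Recent work treats efficient detection for fully observed autoregressions [10]. The closest model to ours is that of [1], whose analysis concerns one sampling rule on systems with diagonal dynamics. It gives no lower bound over sampling rules or systems.

### C. Adaptive sensing and search

Arias-Castro [11] proved the linear search bound for memoryless adaptive measurements by averaging Kullback–Leibler (KL) divergences over coordinates. We use the same averaging. Our results show that the linear bound fails in the presence of memory, and identify what replaces it. Sketching for change detection in independent data is studied in [12]. In [13] the signal moves over time, while the noise is independent.

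Our algorithm combines Dorfman's pooling [14] with repeated elimination, as in distilled sensing [15] and sequential halving [16]. The new element is that the system integrates each pool while the sensors are elsewhere. The square-root law resembles the one for quantum search [17], [18], although our model is classical.

## III. Problem Formulation

We use the SSM of [1], scaled to have unit process noise:

$$
X_t=AX_{t-1}+f\,1\{t\ge\tau\}+w_t,\qquad Y_t=CX_t+v_t,\qquad X_0=0 .
$$

Here $X_t\in\mathbb R^q$ and $Y_t\in\mathbb R^p$. The noises $w_t\sim N(0,I)$ and $v_t\sim N(0,\sigma^2I)$ are independent, with $\sigma>0$. The matrices $A$ and $C$ are known. The shift is $f=\delta e_j$, where $\delta>0$ is known and the coordinate $j$ and change point $\tau\ge1$ are unknown. We write $\mathbb P_{\tau,j}$ for this law and $\mathbb P_\infty$ for the in-control law.

At time $t$ a scheme reads a set $Z(t)$ of at most $m$ entries of $Y_t$, where $1\le m\le q$. It raises an alarm at a stopping time $T$. Both decisions may use earlier readings and independent randomization. A *fixed schedule* is a deterministic sequence $Z(t)$.

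We require $\mathbb E_\infty T\ge\gamma$ and measure the average detection delay by

$$
\mathrm{ADD}=\sup_{\tau,j}\ \mathbb E_{\tau,j}(T-\tau+1\mid T\ge\tau),
$$

where $\tau$ ranges over times with $\mathbb P_\infty(T\ge\tau)>0$. We study three quantities:

- $D(A,C)$ is the infimum of ADD over all schemes for the given system.
- $D^*(a)$ is the infimum of $D(A,C)$ over all $p$, all $C$, and all $A$ with spectral norm at most $a\in[0,\infty]$.
- $D^{\rm fix}$ is the infimum of ADD over all systems and all schemes with a fixed schedule.

Put $\kappa=(1+a)/(1-a)$ for $a<1$, and $\kappa=\infty$ for $a\ge1$. This is the integrated autocorrelation time of an AR(1) process. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\delta$ and $\sigma$, unless stated otherwise.

## IV. Methodology

### A. Information in the partially observable Kalman filter

Process the readings one at a time. Let the $k$th be taken at time $t_k$, and let $\epsilon_k$ be its standardized Kalman innovation under the in-control model. For a fixed schedule,

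$$
\epsilon_k=\sum_{s\le t_k}u_{k,s}'\big(w_s+f\,1\{s\ge\tau\}\big)+(\text{a linear function of the }v_s),
$$

with deterministic vectors $u_{k,s}\in\mathbb R^q$. The shift gives $\epsilon_k$ the mean $x_{k,\tau}'f$, where $x_{k,\tau}=\sum_{s=\tau}^{t_k}u_{k,s}$. Define

$$
\mathcal I_\tau(n)=\sum_{\tau\le t_k<\tau+n}x_{k,\tau}x_{k,\tau}',\qquad K_{\tau,j}(n)=\tfrac{\delta^2}{2}\,\mathcal I_\tau(n)_{jj}.
$$

The quadratic form $f'\mathcal I_\tau(n)f$ is the non-centrality used in [1]. The log-likelihood ratio after $n$ post-change steps is

$$
\Lambda_{\tau,j}(n)=\delta\sum_{\tau\le t_k<\tau+n}x_{k,\tau}(j)\,\epsilon_k-K_{\tau,j}(n).
$$

The same formulas hold for an adaptive policy, along its realized schedule, because the sampling probabilities cancel from the likelihood ratio. Given the earlier readings and the choice of the $k$th sensor, $\epsilon_k$ is $N(x_{k,\tau}'f,1)$. Hence bounds valid for all fixed schedules apply pathwise to adaptive policies.

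**Proposition 1.** *For every $C$, every $A$ with $\|A\|\le a$, and every fixed schedule:*

*(a) $|x_{k,\tau}|^2\le\min\{t_k-\tau+1,\kappa\}$ for $\tau\le t_k$. Consequently*

$$
\operatorname{tr}\mathcal I_\tau(n)\le mn\min\{n,\kappa\}.
$$

*(b) $\displaystyle\sum_{t_k-n<\tau\le t_k}|x_{k,\tau}|^2\le\omega_n:=\Big(2\sin\frac{\pi}{4n+2}\Big)^{-2}\sim\frac{4n^2}{\pi^2}.$*

*(c) $\mathcal I_\tau(n)\preceq nI$. If a shift $f\in\mathbb R^q$ gives the readings before time $\tau+n$ the mean vector $\mu$, then $f'\mathcal I_\tau(n)f\le|\mu|^2/\sigma^2$.*

*(d) Every nonzero linear combination $S$ of those readings satisfies $2K_{\tau,j}(n)\ge(\mathbb E_{\tau,j}S)^2/\operatorname{Var}S$.*

Part (a) is the budget. Summed over all coordinates, one reading is worth at most as many independent readings as the age of the change, and at most $\kappa$ of them. The value $\kappa$ is approached when $A=aI$ and one accurate reading is taken long after the change.

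### B. Change point detection

When the schedule does not depend on the data, we use the scan rule

$$
T=\lceil2\gamma\rceil\wedge\inf\Big\{t:\max_{\tau\le t,\ j\le q}\Lambda_{\tau,j}(t-\tau+1)\ge h\Big\},\qquad h=\log\big(2q\lceil2\gamma\rceil\big).\tag{1}
$$

**Proposition 2.** *Rule (1) has $\mathbb E_\infty T\ge\gamma$. Condition on the schedule and on the readings before $\tau$. If $K=K_{\tau,j}(n)\ge h$, the conditional $\mathbb P_{\tau,j}$-probability of $T\ge\tau+n$ is at most $\exp\{-(K-h)^2/(4K)\}$.*

### C. Adaptive sampling with pooled probes

Let $A=aI$ with $a\le1$. Add dummy coordinates, identically zero, so that $q$ is a power of two. Provide one sensor for the sum of $X_t$ over each dyadic block of coordinates.

A *probe* of a block $G$ of size $\ell$ reads its sensor twice and returns

$$
Y_{t+\ell}(G)-a^\ell Y_t(G).
$$

For $\ell\le\kappa$, waiting $\ell$ steps compensates for pooling $\ell$ coordinates, so the signal-to-noise ratio stays bounded below. A *sweep* lasts $2\ell$ steps and probes up to $m\ell$ disjoint blocks, taking the first readings in its first half and the second readings in its second half. One sweep thus examines $m\ell^2$ coordinates, which is the source of the square root.

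**Algorithm 1 (pool halving).** Put $B=\lceil216(1+2\sigma^2)/\delta^2\rceil$ and repeat the following cycle.

1. Set $\mathcal S=\{1,\dots,q\}$ and $r=1$.
2. While $|\mathcal S|>m$:
   - Let $\ell$ be the largest power of two not exceeding $\min\{\kappa,\sqrt{|\mathcal S|/m}\}$.
   - Split $\mathcal S$ into dyadic blocks of size $\ell$, and probe each block $Br$ times in successive sweeps.
   - Keep the half of the blocks with the largest average probe, and increase $r$ by one.
3. Probe each remaining coordinate $\lceil B\log\gamma\rceil$ times with $\ell=1$. Raise an alarm if some average exceeds $\delta/2$.

### D. Optimality properties

**Theorem 1.** *For $\gamma\ge q\ge2$, $1\le m\le q$ and $0\le a\le\infty$,*

$$
D^*(a)\ \asymp\ \sqrt{\frac qm}+\frac{q}{m\kappa}+\log\gamma .
$$

*The upper bound is attained by Algorithm 1 with $A=\min\{a,1\}I$ and fewer than $4q$ sensors.*

Autocorrelation can therefore speed up the search by a factor of order $\min\{\kappa,\sqrt{q/m}\}$. Memory beyond $\sqrt{q/m}$ steps, instability and coupling between variables can improve only the constant. The case $a=0$ recovers the linear search time.

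**Remark 1.** The lower bound for the search terms uses only $\mathbb E ff'=\delta^2I/q$ under a prior on the shift. It therefore also holds for shifts with any number $s$ of nonzero entries $\pm\delta/\sqrt s$, of unknown positions and signs.

For fixed schedules the constant can be identified.

**Theorem 2.** *Let $q\to\infty$ with $\log q=o(\log\gamma)$ and $m\log\gamma=o(q)$. Then*

$$
D^{\rm fix}=(1+o(1))\,n_*,\qquad n_*=\frac{\pi}{\delta}\sqrt{\frac{q\log\gamma}{2m}} .
$$

With a fixed schedule, the costs of search and confirmation multiply under the square root. With adaptive sampling they add. In the regime of Theorem 2, adaptivity gains the unbounded factor $\min\{\sqrt{\log\gamma},\sqrt{q/(m\log\gamma)}\}$, up to constants.

**Remark 2.** The systems approaching $n_*$ weight their past inputs by a quarter of a cosine wave. Plain integrators, $A=I$, come within a factor $\sqrt{32/(3\pi^2)}<1.04$ of the optimum.

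## V. Case Study

The upper bounds above choose the system. We now fix a standard system and show analytically that the quadratic gain occurs without any design.

Let the coordinates be the sites of the torus $(\mathbb Z/L\mathbb Z)^d$, so that $p=q=L^d$. Take point sensors, $C=I$, and let

$$
(AX)(y)=\tfrac12X(y)+\tfrac1{4d}\sum_{y'\sim y}X(y').
$$

This describes noisy heat flow in which a source switches on at an unknown site. Put $\rho=m/q$.

**Theorem 3.** *Fix $d\ge1$ and $\zeta\ge1$, and let $q\le\gamma\le q^\zeta$. For all large $L$ and all $1\le m\le q$,*

$$
\frac{\rho^{-\beta_d}}{\log q}\ \lesssim\ D(A,I)\ \lesssim\ \rho^{-\beta_d}\log^6q ,
$$

*where the constants may also depend on $d$ and $\zeta$, and*

| $d$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $\beta_d$ | $2/3$ | $1/2$ | $3/4$ | $1$ |

*The upper bound is attained by rule (1), reading $m$ uniformly random distinct sites at each step.*

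The exponent is not monotone in the dimension. On a line, the disturbance spreads only a distance $\sqrt n$ in $n$ steps, and some reading must land that close to the source. This requires $\rho n^{3/2}\gtrsim1$.

In higher dimensions, a heat balance over a region of radius $R$ collects process noise of variance about $R^d$ per step. Estimating that balance from sparse readings adds variance about $R^{d-4}/\rho$. For $d=2,3$ these balance at $R=\rho^{-1/4}$, giving delay $\rho^{-d/4}$. For $d\ge4$, enlarging the region no longer helps.

By Theorem 1, no linear system with any sensors improves on the planar case by more than logarithmic factors. Theorem 3 also shows that random sampling, which serves as a baseline in [1], already has the optimal exponent on these networks.

## VI. Conclusion

Autocorrelation can reduce the time needed to find a changed variable from $q/m$ to $\sqrt{q/m}$, and this is the limit for linear Gaussian systems. We have determined the exact order at every level of memory, the sharp constant for fixed schedules, and the exponents for lattice diffusion. We have not determined the sharp constant for adaptive policies or the exact logarithmic factors in Theorem 3. Unknown system matrices and limits on sensor movement are further directions.

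## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* The innovations are orthonormal under $\mathbb P_\infty$. Hence the Gram matrix of the arrays $(u_{k,s})_s$ is at most the identity. In particular $\sum_s|u_{k,s}|^2\le1$, and Cauchy–Schwarz gives $|x_{k,\tau}|^2\le t_k-\tau+1$.

For the bound by $\kappa$, let $a<1$ and work under $\mathbb P_\infty$. Put $W_t=\sum_{s=\tau}^tw_s$. Given the readings processed so far, let $P$ be the conditional covariance of $X_t$, and let $M$ be the conditional cross-covariance of $X_t$ and $W_t$. We claim that

$$
MM'\preceq\kappa P\tag{2}
$$

at every stage of the filter. Before $\tau$ we have $M=0$.

A time update replaces $(M,P)$ by $(AM+I,\ APA'+I)$. Since $P\preceq(1-a^2)^{-1}I$, every unit vector $z$ has $y:=z'APA'z\le a^2/(1-a^2)$. Thus $\sqrt{\kappa y}\le a/(1-a)$, and (2) gives

$$
|(AM+I)'z|^2\le(\sqrt{\kappa y}+1)^2\le\kappa y+\frac{2a}{1-a}+1=\kappa(y+1).
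$$

So the time update preserves (2).

For a reading with sensor row $c'$, put $V=c'Pc+\sigma^2$, $g=Pc/V$ and $F=I-gc'$. The measurement update replaces $(M,P)$ by $(FM,\ FPF'+\sigma^2gg')$, which also preserves (2).

Just before the $k$th reading, $x_{k,\tau}=\operatorname{Cov}(W_{t_k},\epsilon_k)=M'c/\sqrt V$. Therefore $|x_{k,\tau}|^2\le\kappa\,c'Pc/V\le\kappa$, which proves (a).

For (b), the map from $n$ numbers to their $n$ partial sums has squared norm equal to the top eigenvalue of $(\min\{i,l\})_{i,l\le n}$. The inverse of this matrix is tridiagonal, with eigenvalues $4\sin^2\frac{(2l-1)\pi}{4n+2}$, $1\le l\le n$. The squared norm is therefore $\omega_n$. Apply this to each coordinate of $u_{k,t_k},u_{k,t_k-1},\dots$ and sum.

For (c), apply Bessel's inequality to the array $(f\,1\{\tau\le s<\tau+n\})_s$, whose squared norm is $n|f|^2$. Next, $f'\mathcal I_\tau(n)f=\mu'\Sigma^{-1}\mu$, where $\Sigma\succeq\sigma^2I$ is the covariance of the readings. This identity gives the rest of (c), and with Cauchy–Schwarz it gives (d). ∎

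*Proposition 2.* Under $\mathbb P_\infty$, each $e^{\Lambda_{\tau,j}}$ is a nonnegative martingale of mean one. By Ville's inequality and a union bound, the threshold is crossed by time $\lceil2\gamma\rceil$ with probability at most $q\lceil2\gamma\rceil e^{-h}=1/2$. Hence $\mathbb E_\infty T\ge\gamma$.

Under the stated conditioning, $\Lambda_{\tau,j}(n)$ is $N(K,2K)$ under $\mathbb P_{\tau,j}$. The Gaussian tail bound completes the proof. ∎

### B. Proof of Theorem 1

For a given $\tau$ and $n$, write

$$
Q_0=\mathbb P_\infty(\cdot\mid T\ge\tau),\qquad Q_j=\mathbb P_{\tau,j}(\cdot\mid T\ge\tau),\qquad \mathcal A=\{T<\tau+n\}.
$$

These laws are restricted to the history before time $\tau+n$. They agree on the history before $\tau$.

**Lemma 1.** *Take any scheme with $\mathbb E_\infty T\ge\gamma$ and finite ADD, and put $n=\lceil4\,\mathrm{ADD}\rceil$. There is a $\tau$ such that $Q_0(\mathcal A)\le n/\gamma$ and $Q_j(\mathcal A)\ge3/4$ for all $j$. If $n\le\gamma/4$, then also*

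$$
\delta^2\,\mathbb E_{Q_0}\operatorname{tr}\mathcal I_\tau(n)\ge q.\tag{3}
$$

*Proof.* We have

$$
\sum_\tau\mathbb P_\infty(\tau\le T<\tau+n)\le n,\qquad \sum_\tau\mathbb P_\infty(T\ge\tau)\ge\gamma .
$$

So some $\tau$ has $Q_0(\mathcal A)\le n/\gamma$. Markov's inequality gives $Q_j(\mathcal A)\ge3/4$. If $n\le\gamma/4$, Pinsker's inequality gives

$$
\mathbb E_{Q_0}K_{\tau,j}(n)=\mathrm{KL}(Q_0\|Q_j)\ge\tfrac12 .
$$

Summing over $j$ proves (3). ∎

*Lower bound.* Since $\mathrm{ADD}\ge1$, we have $n\le5\,\mathrm{ADD}$. If $n>\gamma/4$ we are done, because each of the three terms in the theorem is at most $\gamma$. Otherwise (3) and Proposition 1(a) give $\delta^2mn\min\{n,\kappa\}\ge q$. Thus

$$
n\ge\frac1\delta\sqrt{\frac qm}\qquad\text{and}\qquad n\ge\frac{q}{\delta^2m\kappa}.
$$

Proposition 1(c) and data processing on the event $\mathcal A$ give

$$
\tfrac12n\delta^2\ge\mathrm{KL}(Q_j\|Q_0)\ge\tfrac34\log(\gamma/n)-\log2 .
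$$

Hence $n\gtrsim\log\gamma$.

*Upper bound.* We may assume $a\le1$. Padding at most doubles $q$. The sizes $\ell$ are nonincreasing powers of two, and $\ell<|\mathcal S|$ in step 2. So every required split and halving is possible.

A probe started at time $t$ equals

$$
\sum_{u<\ell}a^u\,1_G'\big(w_{t+\ell-u}+f\,1\{t+\ell-u\ge\tau\}\big)+v_{t+\ell}(G)-a^\ell v_t(G).
$$

Distinct probes use disjoint noise variables, all dated within their own sweeps. Given the history before a sweep, its probes are therefore independent Gaussians with variance at most $(1+2\sigma^2)\ell^2$.

An unchanged block has mean zero. Since $(1-a)\ell\le2$, the changed block has, for $t\ge\tau$, mean

$$
\delta\sum_{u<\ell}a^u\ \ge\ \delta\ell\,\frac{1-e^{-2}}2\ \ge\ \frac{\delta\ell}3 .
$$

Consider a cycle that starts at or after $\tau$. By the choice of $B$, an average in round $r$ deviates from its mean by $\delta\ell/6$ in a given direction with probability at most $e^{-3r}$.

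The changed block can be dropped in only two ways. Either its average is at most $\delta\ell/6$, or at least half of all the blocks are unchanged and have averages above $\delta\ell/6$. By Markov's inequality for the second event, the total probability is at most $3e^{-3r}$. The sum over $r\ge1$ is less than $1/4$.

In step 3 each comparison errs with probability at most $\gamma^{-3}\le1/8$. So the cycle raises an alarm with probability at least $1/2$, whatever happened before it. Under $\mathbb P_\infty$, a cycle raises an alarm with conditional probability at most $m\gamma^{-3}\le1/\gamma$. Thus $\mathbb E_\infty T\ge\gamma$, and ADD is at most three cycle lengths.

In round $r$ there are $N_r=2^{1-r}q$ candidates, and $N_r\ge m\ell^2$. The round takes

$$
2\ell Br\Big\lceil\frac{N_r}{m\ell^2}\Big\rceil\le\frac{4BrN_r}{m\ell}\le8Br\Big(\sqrt{\frac{N_r}m}+\frac{N_r}{m\kappa}\Big)
$$

steps. Summing over $r$ and adding $2\lceil B\log\gamma\rceil$ for step 3 proves the theorem. ∎

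### C. Proof of Theorem 2

The assumptions give $n_*\to\infty$, $mn_*=o(q)$ and $2\delta^2mn_*^2/(\pi^2q)=\log\gamma$.

*Lower bound.* Fix $0<\eta<1$ and let $n=\lfloor\eta n_*\rfloor$. Truncating $T$ at a large constant does not increase ADD, so assume $\gamma/2\le\mathbb E_\infty T<\infty$.

Draw $j$ uniformly. Independently draw $\tau$ with probabilities $\pi_\tau=\mathbb P_\infty(T\ge\tau)/\mathbb E_\infty T$. These probabilities are nonincreasing, and $\pi_1\le2/\gamma$. Exchanging sums and using Proposition 1(b), the mean of $K_{\tau,j}(n)$ is at most

$$
\frac{\delta^2m\,\omega_n}{2q}\sum_{t\ge1}\pi_{\max\{1,t-n+1\}}
\le\frac{\delta^2m\,\omega_n}{2q}\Big(1+\frac{2n}\gamma\Big)=(\eta^2+o(1))\log\gamma .
$$

So $K_{\tau,j}(n)\le\eta\log\gamma$ with probability at least $1-\eta-o(1)$.

The mean of $Q_0(\mathcal A)$ over $\tau$ is at most $2n/\gamma$. Hence $Q_0(\mathcal A)\le q/\gamma$ with probability at least $1-2n/q=1-o(1)$. Choose a pair $(\tau,j)$ with both properties, and put $h_0=\sqrt\eta\log\gamma$. A change of measure gives

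$$
Q_j(\mathcal A)\le e^{h_0}\,q/\gamma+Q_j\big(\Lambda_{\tau,j}(n)>h_0\big).
$$

The first term tends to zero because $q=\gamma^{o(1)}$. The second tends to zero by Chebyshev's inequality, since $\Lambda_{\tau,j}(n)$ is $N(K,2K)$ with $K\le\eta\log\gamma$. Thus $\mathrm{ADD}\ge(1-o(1))n$. Let $\eta\uparrow1$.

*Upper bound.* Fix $\eta>1$ and let $n=\lceil\eta n_*\rceil$. Constants in this part may depend on $\eta$.

**Step 1: the weights.** Approximate $\sqrt2\cos(\pi y/2)$ in $L^2[0,1]$ by a real trigonometric polynomial $g$ of period one and degree $J$, such that

$$
\int_0^1g^2=1,\qquad\int_0^1g>0,\qquad\int_0^1\Big(\int_0^yg\Big)^2dy\ge\frac4{\pi^2\eta}.
$$

This is possible because the last integral equals $4/\pi^2$ for the cosine itself. Put $g_u=g(u/n)/\sqrt n$ and $\bar g(u)=\sum_{0\le s<u}g_s$. For $n>2J$ we have $\sum_{0\le u<n}g_u^2=1$.

We can write $g_u=c'O^ub$ for vectors $b,c\in\mathbb R^{2J+1}$. Here $O$ is block diagonal, with a block $1$ and rotations through $2\pi l/n$ for $1\le l\le J$. Note that $O^n=I$.

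**Step 2: the directions.** Take a power of two $N\in[mn,2mn)$, and put $q_1=N\lceil q/N\rceil=(1+o(1))q$. Extend $mn$ rows of a Hadamard matrix of order $N$ periodically to length $q_1$, and divide them by $\sqrt{q_1}$. The resulting vectors are orthonormal. Let $s_1,\dots,s_{mn}$ be their restrictions to the first $q$ coordinates, so that $s_i(j)^2=1/q_1$.

**Step 3: the system.** Let $\tilde A$ be the $q\times q$ block diagonal matrix with $mn$ copies of $O$, followed by an identity block. It fits because $mn=o(q)$. Let $U_0$ have $bs_i'$ as its $i$th block of rows, and zeros in the remaining rows.

For small $\varepsilon>0$, the matrix $U=U_0+\varepsilon I$ is invertible. Set $A=U^{-1}\tilde AU$. Let sensor $i$ measure $\varepsilon^{-1}c'$ applied to the $i$th block of $UX_t$. Read the $mn$ sensors cyclically, $m$ at a time.

Since $\tilde A^n=I$, each reading yields

$$
\varepsilon\big(Y_t(i)-Y_{t-n}(i)\big)=\sum_{0\le u<n}g_u\,s_i'\big(w_{t-u}+f\,1\{t-u\ge\tau\}\big)+\text{remainder},\tag{4}
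$$

where terms with nonpositive time are omitted. The remainder is linear in the inputs and sensor noises dated in $[t-n,t]$. Its coefficients are $O(\varepsilon)$, uniformly in $t$, for fixed $q,m,n$.

**Step 4: the information.** The coefficient arrays of the leading terms in (4) are coordinate restrictions of orthonormal arrays. Indeed, different sensors use orthogonal directions, and successive readings of one sensor use disjoint time intervals. The covariance of the leading terms is therefore at most $I$.

Each variable in (4) overlaps in time with at most $m(2n+1)$ others. We can thus choose $\varepsilon$ so small that their joint covariance is at most $(1+o(1))I$, and each squared mean is within $o(1/q)$ of that of its leading term.

Apply Proposition 1(d) to the sum of these variables weighted by their means. Uniformly in $\tau$, $j$ and $n_1\ge n$,

$$
K_{\tau,j}(n_1)\ge(1-o(1))\frac{\delta^2m}{2q}\sum_{u=1}^{n_1}\bar g(\min\{u,n\})^2
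\ge\Big(\eta-o(1)+c_1\frac{n_1-n}{n}\Big)\log\gamma ,
$$

with $c_1>0$. The last step uses Riemann sums and $\bar g(n)^2\asymp n$.

Use rule (1), whose threshold is $h=(1+o(1))\log\gamma$. By Proposition 2, for some $c_2>0$,

$$
\mathbb P_{\tau,j}(T\ge\tau+n_1\mid T\ge\tau)\le\exp\{-c_2(n_1/n)\log\gamma\}\qquad(n_1\ge n).
$$

Summing gives $\mathrm{ADD}\le n+o(n)$. Let $\eta\downarrow1$. ∎

For Remark 2, take $A=I$, sensor rows $s_i'/\varepsilon$, and a reading period $n_0\sim3n/4$. The weights are then $g_u=n_0^{-1/2}$. The sum in Step 4 at $n_1=n$ becomes asymptotic to $n_0^2/3+(n-n_0)n_0\sim3n^2/8$, in place of $4n^2/\pi^2$.

### D. Proof of Theorem 3

The Fourier modes $\theta\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$ diagonalize $A$. The eigenvalues are $1-\lambda(\theta)$, where

$$
\lambda(\theta)=\frac1{2d}\sum_{l=1}^d(1-\cos\theta_l)\in[0,1],\qquad\lambda(\theta)\asymp|\theta|^2 .
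$$

Counting lattice points gives

$$
\nu(s):=q^{-1}\#\{\theta:\lambda(\theta)\le s\}\lesssim q^{-1}+\min\{1,s\}^{d/2}.\tag{5}
$$

For the lower bounds, take $n$ and $\tau$ from Lemma 1. We may assume $n\le q/4\le\gamma/4$, since otherwise there is nothing to prove.

*Lower bound for $d\ge2$.* Let $\Pi$ project onto the modes with $\lambda\le\sqrt\rho$. Write $\Pi^\perp=I-\Pi$ and $\mathcal I=\mathcal I_\tau(n)$. Then

$$
\operatorname{tr}\mathcal I=\operatorname{tr}(\Pi\mathcal I\Pi)+\sum_j(\Pi^\perp e_j)'\,\mathcal I\,(\Pi^\perp e_j).
$$

By Proposition 1(c), the first term is at most $n\operatorname{tr}\Pi$.

The shift $\Pi^\perp e_j$ gives $X_t$ the mean $\sum_{u=0}^{t-\tau}A^u\Pi^\perp e_j$. The matrix $\sum_uA^u\Pi^\perp$ is translation invariant, so each of its rows has squared norm at most $q^{-1}\sum_{\lambda>\sqrt\rho}\lambda^{-2}$. There are at most $mn$ readings in the window. By Proposition 1(c) again, the second term is at most $\sigma^{-2}n\sum_{\lambda>\sqrt\rho}\rho/\lambda^2$.

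Hence, for every schedule,

$$
\frac{\operatorname{tr}\mathcal I}{qn}\lesssim\frac1q\sum_\theta\min\Big\{1,\frac\rho{\lambda^2}\Big\}=\int_0^1\nu\big(\sqrt{\rho/y}\big)\,dy
\lesssim\begin{cases}\rho^{d/4},&d=2,3,\\ \rho\log(e/\rho),&d\ge4.\end{cases}
$$

We used (5) and $q^{-1}\le\rho$. Now (3) gives the claimed bound.

*Lower bound for $d=1$.* Put $R=\sqrt{8n\log q}$. The matrix $A$ is the transition matrix of a lazy random walk. By Hoeffding's inequality, during the window a source at $j$ gives every site farther than $R$ from $j$ a mean of at most

$$
2\delta n\,e^{-R^2/(2n)}\le2\delta q^{-3}.
$$

Suppose that $mn(2R+1)\le q/8$. By averaging, there is a $j$ such that, under $Q_0$, the policy requests a site within distance $R$ of $j$ during the window with probability at most $1/8$. Let $\mathcal A'$ be the union of this event and $\mathcal A$. Then $Q_0(\mathcal A')\le3/8$ and $Q_j(\mathcal A')\ge3/4$.

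Stop the experiment at the first such request, before its reading is revealed. The stopped history determines $\mathcal A'$. By Proposition 1(c), its laws under $Q_0$ and $Q_j$ have KL divergence at most $2\delta^2\sigma^{-2}mn\,q^{-6}=o(1)$. This contradicts Pinsker's inequality. Hence $mn^{3/2}\sqrt{\log q}\gtrsim q$, which implies the claim.

*Upper bound.* Fix $(\tau,j)$ and a window of $n$ consecutive times beginning at $t_0\ge\tau$, where $8\le n\le q$. Let $1\le R\le\min\{\sqrt n,L/4\}$. Let $\mathcal B$ be the set of pairs $b=(t,y)$ with $t$ in the window and $|y-j|_\infty\le R+1$. Write $X_b=X_t(y)$, and similarly for $Y_b$ and $v_b$.

**Step 1: local increments.** By (5),

$$
\Gamma:=\frac1q\sum_\theta\min\Big\{n,\frac1\lambda\Big\}=\int_0^n\nu(1/y)\,dy\lesssim
\begin{cases}\sqrt n,&d=1,\\ \log n,&d=2,\\ 1,&d\ge3.\end{cases}
$$

Also $\Gamma\ge1$. With $X_*=X_{t_0}(j)$, we claim that

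$$
\mathbb E_{\tau,j}(Y_b-X_*)^2\lesssim\Gamma^2\qquad(b\in\mathcal B).\tag{6}
$$

The modes are uncorrelated AR(1) processes, and each nonzero mode has variance at most $1/\lambda$. Moreover,

$$
\mathbb E_{\tau,j}X_t(y)=\frac\delta q\sum_\theta H_\theta(t)\cos\big(\theta\cdot(y-j)\big),\qquad H_\theta(t)=\sum_{u=0}^{t-\tau}(1-\lambda)^u\le\frac1\lambda .
$$

In both the mean and the variance of $X_t(y)-X_t(j)$, each mode carries the factor $1-\cos(\theta\cdot(y-j))\lesssim\min\{1,n\lambda\}$.

Over $u\le n$ time steps, $H_\theta$ changes by at most $\min\{n,1/\lambda\}$. The increment of a nonzero mode has variance at most

$$
\frac{(1-(1-\lambda)^u)^2}{\lambda}+\min\{u,1/\lambda\}\le2\min\{n,1/\lambda\},
$$

and that of the zero mode has variance $u$. Thus both the spatial and the temporal increments have absolute mean and variance $\lesssim\Gamma$. This proves (6).

**Step 2: a heat balance.** Fix a smooth $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)=1$. Let $\bar t$ be the center of the window, and put

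$$
\psi_t(y)=\chi\Big(\frac{4(t-\bar t)}n\Big)\prod_{l=1}^d\chi\Big(\frac{y_l-j_l}R\Big),\qquad\phi_t=\psi_t-A\psi_{t+1}.
$$

Then $\phi$ is supported in $\mathcal B$, and $\sum_b\phi_b=0$ because $A$ is doubly stochastic. Taylor's theorem gives $|\phi_b|\lesssim n^{-1}+R^{-2}\lesssim R^{-2}$, so $\sum_b\phi_b^2\lesssim nR^{d-4}$. Summation by parts gives

$$
S_0:=\sum_b\phi_bX_b=\sum_t\psi_t'(w_t+f).
$$

Thus $S_0$ has mean $\gtrsim n$ and variance $\lesssim nR^d$.

**Step 3: estimating the balance.** Let $z_b$ indicate that $b$ is read, and put $\xi_b=z_b/\rho-1$. Uniform sampling without replacement, independently at each time, gives $\mathbb E\xi=0$ and $\operatorname{Cov}\xi\preceq\rho^{-1}I$.

Let $o$ be the first point of $\mathcal B$ that is read. If there is none, interpret $Y_o$ as $X_*$. The statistic

$$
S=\rho^{-1}\sum_bz_b\phi_b(Y_b-Y_o)
$$

is a linear combination of readings. Since $\sum_b\phi_b=0$,

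$$
S-S_0=\sum_b\xi_b\phi_b(Y_b-X_*)-\Big(\sum_b\xi_b\phi_b\Big)(Y_o-X_*)+\sum_b\phi_bv_b .
$$

The schedule is independent of $(X,Y)$, and it determines $o$. So (6) gives

$$
\mathbb E(S-S_0)^2\lesssim\mathcal E:=\Gamma^2nR^{d-4}/\rho .
$$

By Markov's inequality, with probability at least $1/2$ the schedule in this window satisfies $\mathbb E[(S-S_0)^2\mid z]\lesssim\mathcal E$. Call such a window *good*.

If $\mathcal E=o(n^2)$, then in a good window $S$ has conditional mean $\gtrsim n$ and conditional variance $\lesssim nR^d+\mathcal E$. By Proposition 1(d), at the end of that window and at all later times,

$$
K_{\tau,j}\gtrsim\min\Big\{\frac n{R^d},\ \frac{n\rho R^{4-d}}{\Gamma^2}\Big\}.\tag{7}
$$

**Step 4: choice of scales.** Take $n=\lceil\rho^{-\beta_d}\log^4q\rceil$, and suppose first that $n\le q$. This always holds for $d\le3$ and large $L$. Choose

$$
R=\sqrt n\quad(d=1),\qquad R=\rho^{-1/4}\quad(d=2,3),\qquad R=1\quad(d\ge4).
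$$

These values are admissible for large $L$. In each case the right side of (7) is $\gtrsim\log^2q$. Its second entry is $n^2/\mathcal E$, so $\mathcal E=o(n^2)$ as required.

Consider $\lceil\log_2\gamma\rceil$ consecutive windows starting at $\tau$. Their schedules are independent of each other and of the earlier history. So at least one window is good with probability at least $1-1/\gamma$.

In that event, since $h\lesssim\log q$, Proposition 2 bounds the probability of no alarm by $1/\gamma$ for large $q$. As $T\le\lceil2\gamma\rceil$,

$$
\mathrm{ADD}\le n\lceil\log_2\gamma\rceil+\frac2\gamma\lceil2\gamma\rceil\lesssim\rho^{-\beta_d}\log^5q .
$$

It remains to treat $d\ge4$ with $n>q$. Put $n_1=\lceil q\log^2q\rceil\lesssim\rho^{-1}\log^6q$. Let $S$ be any reading at time $\tau+n_1-1$ minus any reading at time $\tau$.

The zero mode contributes mean $\delta(n_1-1)/q$ and variance $(n_1-1)/q$ to $S$. The other modes and the sensor noise contribute $O(1)$ to both, because $q^{-1}\sum_{\theta\ne0}1/\lambda\lesssim1$ in these dimensions. Hence $K_{\tau,j}(n_1)\gtrsim\log^2q$ for every realized schedule. Proposition 2 and $T\le\lceil2\gamma\rceil$ give $\mathrm{ADD}\le n_1+O(1)$. ∎

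## References

[1] H. Xu, X. Xian, C. Zhang, and K. Liu, "Partially-observable sequential change-point detection for autocorrelated data via upper confidence region," arXiv:2404.00220, 2024.

[2] K. Liu, Y. Mei, and J. Shi, "An adaptive sampling strategy for online high-dimensional process monitoring," *Technometrics*, 2015.

[3] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, 2021.

[4] A. Gopalan, B. Lakshminarayanan, and V. Saligrama, "Bandit quickest changepoint detection," *NeurIPS*, 2021.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223, 2023.

[6] A. Chaudhuri, G. Fellouris, and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297, 2024.

[7] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

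[8] A. S. Willsky and H. L. Jones, "A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems," *IEEE Trans. Autom. Control*, 1976.

[9] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

[10] Y. Fan, P. Fearnhead, I. A. Eckley, and G. Romano, "An efficient likelihood ratio test for online changepoint detection in the presence of autocorrelation," arXiv:2607.16106, 2026.

[11] E. Arias-Castro, "Detecting a vector based on linear measurements," *Electron. J. Stat.*, 2012.

[12] Y. Cao, A. Thompson, M. Wang, and Y. Xie, "Sketching for sequential change-point detection," arXiv:1505.06770, 2015.

[13] R. M. Castro and E. Tánczos, "Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals," arXiv:1702.07899, 2017.

[14] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

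[15] J. Haupt, R. M. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[16] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," *ICML*, 2013.

[17] L. K. Grover, "A fast quantum mechanical algorithm for database search," *STOC*, 1996.

[18] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, 1997.
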